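# A Short Proof of the Convergence of the Simple Mode Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\theta_n$ be an observation at which a kernel density estimate is largest. Abraham, Biau and Cadre proved that $\theta_n$ converges almost surely to the mode, at a rate governed by the sharpness of the peak. We derive both results from one finite-sample inequality, obtained by comparing the observations two at a time. The proof is self-contained and uses no uniform convergence of the kernel estimate. It also dispenses with the volume condition on the level sets and with the monotonicity of the kernel.

*Index Terms* **— Mode, kernel estimate, exponential inequality, rate of convergence.**

*AMS Classification*: **62G05, 62G20.**

## 1 Introduction

Since Parzen [11], the usual way of locating the mode of a density has been to maximize an estimate of that density; Chacón [4] surveys the subject. Let $X, X_1,\ldots,X_n$ be independent random vectors of $\mathbb{R}^d$, whose common density $f$ has mode $\theta$. A kernel $K$ and a bandwidth $h_n>0$ determine the estimate

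$$f_n(x)=\frac{1}{nh_n^d}\sum_{k=1}^n K\Big(\frac{x-X_k}{h_n}\Big).$$

Maximizing $f_n$ over $\mathbb{R}^d$ is costly. Devroye [7] proposed searching among the observations only, which gives

$$\theta_n\in\operatorname{argmax}_{\{X_1,\ldots,X_n\}}f_n,$$

with ties broken in any measurable way.

Abraham, Biau and Cadre [1] established the strong consistency of $\theta_n$, and a rate of convergence that requires no differentiability of $f$. In [2] they compared $\theta_n$ with the unrestricted maximizer. For locally quadratic peaks, rates were later obtained by Dasgupta and Kpotufe [6] with nearest neighbor estimates, and by Jiang [9, 10] with kernel estimates. The rates in [1, 6, 9, 10] all rest on bounds for the density estimate that are uniform in $x$. In [1], this is the deep step, and it is supplied by the empirical process theory of Pollard [12, Chapter II]. Arias-Castro, Qiao and Zheng [3] argue more directly, by Bernstein's inequality and a union bound. Their result, however, concerns the fullest bin of a histogram, for a compactly supported density that behaves like a power of $\|x-\theta\|$ near $\theta$.

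Our purpose is to prove the theorems of [1] without any uniform bound. If $\theta_n$ is far from $\theta$, then either no observation has fallen where $\mathbf{E}f_n$ is nearly maximal, or such an observation has been matched or beaten by a remote one. When two observations are compared, their own contributions to $f_n$ cancel exactly. What remains is, conditionally, a sum of $n-2$ independent variables with negative mean, and one exponential moment controls its sign.

The results are stated in Section 2. Section 3 compares the argument with earlier ones and credits its ingredients, and Section 4 contains the proofs. An appendix, on which the rest does not depend, treats a mode on the boundary of the support.

## 2 Main results

Throughout, $\|.\|$ is the Euclidean norm, and $K$ is a bounded, even probability density that vanishes outside the closed ball of radius $a>0$ about the origin. This includes the kernels of [1], which are compactly supported and of the form $M(\|.\|)$ with $M$ nonincreasing, hence even and bounded by $M(0)$. We put

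$$\kappa=\sup K,\qquad m=f(\theta)=\max f,\qquad A(\varepsilon)=\{x\in\mathbb{R}^d: f(x)>m-\varepsilon\}.$$

We fix an open ball $V$ centered at $\theta$, and write $\|.\|_V$ for the supremum norm on $V$.

### 2.1 Consistency of $\theta_n$

The first statement contains Theorem 2.1 of [1], where $f$ is taken continuous on all of $V$.

**Theorem 2.1** *Suppose that $f$ is continuous at $\theta$ and that $\operatorname{diam}A(\varepsilon)\to0$ as $\varepsilon\to0$. If $h_n\to0$ and $nh_n^d/\log n\to\infty$, then $\theta_n\to\theta$ a.s.*

### 2.2 Rate of convergence of $\theta_n$

Suppose now that, for some positive numbers $\alpha$, $L$ and $\varepsilon_0$,

$$\operatorname{diam}A(\varepsilon)\le L\varepsilon^\alpha\quad\text{for }0<\varepsilon\le\varepsilon_0. \tag{2.1}$$

This is property $(P_1)$ of [1]. It holds whenever $f$ has peak index $\alpha$, that is, whenever $\operatorname{diam}A(\varepsilon)$ is of exact order $\varepsilon^\alpha$.

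**Theorem 2.2** *Suppose that (2.1) holds. Let $c>0$ and $\beta>0$, with $\alpha\beta\le1$, and let*

$$h_n=\frac{(\log n)^{2/(2\beta+d)}}{n^{1/(2\beta+d)}}.$$

*If $\|\mathbf{E}f_n-f\|_V\le ch_n^\beta$ for all large $n$, then, for all large $n$,*

$$\mathbf{P}\Big(\|\theta-\theta_n\|>\big(a+(4c)^\alpha L\big)h_n^{\alpha\beta}\Big)\le n^2\exp\Big(-\frac{c^2(\log n)^2}{16\kappa m}\Big). \tag{2.2}$$

*In particular, for every $p>0$,*

$$\mathbf{P}\Big(\|\theta-\theta_n\|\ge\big(a+(16c)^\alpha L\big)\frac{(\log n)^{2/(2\beta+d)}}{n^{\alpha\beta/(2\beta+d)}}\Big)=\mathrm{o}\Big(\frac1{n^p}\Big). \tag{2.3}$$

Relation (2.3) is the conclusion of the main result of [1], Theorem 2.2 there, with the same constant. The Borel–Cantelli lemma turns (2.2) into the following statement, which contains Corollary 2.1 of [1].

**Corollary 2.1** *In the setting of Theorem 2.2, $\|\theta-\theta_n\|=\mathrm{O}(h_n^{\alpha\beta})$ a.s.*

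**Remark** With $\lambda$ the Lebesgue measure, the rate is proved in [1] under the further condition

$$\liminf_{\varepsilon\to0}\frac{\lambda\big(A(\varepsilon)\big)}{\big(\operatorname{diam}A(\varepsilon)\big)^d}>0, \tag{2.4}$$

which rules out elongated peaks. Take for instance the density on $\mathbb{R}^2$ proportional to $\exp(-x_1^2-x_2^4)$. The set $A(\varepsilon)$ has diameter of order $\varepsilon^{1/4}$ and area of order $\varepsilon^{3/4}$, so (2.4) fails. Theorem 2.2 still applies, with $\alpha=1/4$ and, by Taylor's formula, $\beta=2$.

## 3 Discussion

The argument of Section 4 is simpler than that of [1] in three respects.

First, the quantity $\sup_x|f_n(x)-\mathbf{E}f_n(x)|$ never appears. The symmetrization and the covering number estimates behind Pollard's bound are thus avoided, together with the assumption on the shape of $K$ that was made in order to apply them. We never show that $f_n$ is close to its mean, even at one point. A one-sided bound on a difference is enough, and it follows from the inequality $e^u\le1+u+u^2$ for $|u|\le 1$.

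Second, the volume of the level sets is not estimated. In [1], condition (2.4) ensures that some observation falls near the top of the peak. But the bound on the bias already ensures this, because $\mathbf{E}f_n(\theta)$ can be close to $m$ only if the top of the peak carries enough mass. This is the single line (4.4).

Third, consistency needs no lemmas of its own. Both theorems follow from Proposition 4.1, the first with $\varepsilon$ fixed and the second with $\varepsilon=ch_n^\beta$.

Several ingredients are borrowed. The bound (4.3) on $\mathbf{E}f_n$ away from the mode comes from [1], whose authors build on Romano [13]. So does the idea of bounding the probability that the whole sample misses a set near the mode. The exponential moment method is that of Bernstein and Chernoff [5]. Comparing each poor candidate with a good one is the standard analysis of empirical risk minimization over a finite class. Conditioning on the few observations that define a candidate is also classical; see the treatment of linear classifiers in Devroye, Györfi and Lugosi [8, Chapter 4]. Within mode estimation, the closest argument in spirit that we know is the proof of Theorem 1 in [3]. What we add is the reduction of the theorems of [1] to the two observations (4.4) and (4.5).

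The method has two limitations. It uses the fact that the candidates are observations, so it says nothing about the maximizer of $f_n$ over $\mathbb{R}^d$. Also, like the original proof, it leaves a logarithm in the rate, which [3] avoids for the histogram.

## 4 Proofs

We write $h=h_n$ and

$$g(x)=\mathbf{E}f_n(x)=\frac1{h^d}\int K\Big(\frac{x-y}{h}\Big)f(y)\,\mathrm{d}y.$$

Thus $g(x)$ is an average of $f$ over the closed ball of radius $ah$ about $x$. In particular, $g\le m$.

### 4.1 A finite-sample inequality

**Proposition 4.1** *Let $n\ge3$ and $0<\varepsilon\le m/4$. Suppose that*

$$f(y)\le g(y)+\varepsilon\quad\text{whenever }\|y-\theta\|\le ah. \tag{4.1}$$

*Then*

$$\mathbf{P}\Big(\|\theta-\theta_n\|>ah+\operatorname{diam}A(4\varepsilon)\Big)\le n^2e^{-(n-2)q},\quad\text{where } q=\frac{h^d\varepsilon^2}{8\kappa m}. \tag{4.2}$$

**Proof of Proposition 4.1** Define the sets of bad and good points by

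$$B=\big\{x:\|x-\theta\|>ah+\operatorname{diam}A(4\varepsilon)\big\},\qquad G=\big\{y:g(y)>m-3\varepsilon\big\}.$$

Since $\theta\in A(4\varepsilon)$, the closed ball of radius $ah$ about a point of $B$ does not meet $A(4\varepsilon)$. Hence

$$g\le m-4\varepsilon\quad\text{on }B, \tag{4.3}$$

and $B$ and $G$ are disjoint.

*Good points are not rare.* By (4.1), we have $f(y)\le m-2\varepsilon$ if $\|y-\theta\|\le ah$ and $y\notin G$. Applying (4.1) at $\theta$, and splitting the integral that defines $g(\theta)$ over $G^c$ and $G$, we get

$$m-\varepsilon\le g(\theta)\le m-2\varepsilon+\kappa h^{-d}\,\mathbf{P}(X\in G). \tag{4.4}$$

So $\mathbf{P}(X\in G)\ge h^d\varepsilon/\kappa\ge q$, and the sample misses $G$ with probability at most $e^{-nq}$.

*A bad point seldom beats a good one.* Condition on $X_1=x\in B$ and $X_2=y\in G$. As $K$ is even, the terms of index $1$ and $2$ cancel in $f_n(x)-f_n(y)$, leaving

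$$nh^d\big(f_n(x)-f_n(y)\big)=\sum_{k=3}^nZ_k,\qquad Z_k=K\Big(\frac{x-X_k}{h}\Big)-K\Big(\frac{y-X_k}{h}\Big). \tag{4.5}$$

The $Z_k$ are independent and identically distributed, with $|Z_k|\le\kappa$. By (4.3), the definition of $G$ and the bound $g\le m$,

$$\mathbf{E}Z_k=h^d\big(g(x)-g(y)\big)\le-h^d\varepsilon,\qquad \mathbf{E}Z_k^2\le\kappa\,\mathbf{E}|Z_k|\le\kappa h^d\big(g(x)+g(y)\big)\le2\kappa mh^d.$$

Take $s=\varepsilon/(4\kappa m)$, so that $|sZ_k|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbf{E}e^{sZ_k}\le1-sh^d\varepsilon+2s^2\kappa mh^d=1-q\le e^{-q}.$$

Markov's inequality gives $\mathbf{P}\big(\sum_{k=3}^nZ_k\ge0\big)\le e^{-(n-2)q}$. Integrating over $x$ and $y$, we obtain

$$\mathbf{P}\big(X_i\in B,\ X_j\in G,\ f_n(X_i)\ge f_n(X_j)\big)\le e^{-(n-2)q} \tag{4.6}$$

for $(i,j)=(1,2)$, and by symmetry for all $i\ne j$.

If $\theta_n\in B$, then either the sample misses $G$, or one of the $n(n-1)$ events in (4.6) occurs. Therefore

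$$\mathbf{P}(\theta_n\in B)\le e^{-nq}+n(n-1)e^{-(n-2)q}\le n^2e^{-(n-2)q}.\qquad■$$

### 4.2 Proof of Theorem 2.1

Fix $0<\varepsilon\le m/4$. For all large $n$, continuity at $\theta$ gives $f\ge m-\varepsilon$ on the closed ball of radius $2ah_n$ about $\theta$. Then $g\ge m-\varepsilon$ on the concentric ball of radius $ah_n$, so (4.1) holds. Since $nh_n^d/\log n\to\infty$, the bound (4.2) is summable in $n$. By the Borel–Cantelli lemma,

$$\limsup_n\|\theta-\theta_n\|\le\operatorname{diam}A(4\varepsilon)\quad\text{a.s.}$$

It remains to let $\varepsilon$ tend to $0$ along a sequence. ■

### 4.3 Proof of Theorem 2.2

Take $\varepsilon=ch_n^\beta$. For all large $n$, we have $h_n\le1$ and $4\varepsilon\le\min(m,\varepsilon_0)$, and $V$ contains the closed ball of radius $ah_n$ about $\theta$. The assumption on the bias then gives (4.1). By (2.1) and $\alpha\beta\le1$,

$$ah_n+\operatorname{diam}A(4\varepsilon)\le\big(a+(4c)^\alpha L\big)h_n^{\alpha\beta}.$$

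Moreover, for $n\ge4$,

$$(n-2)q\ge\frac{c^2nh_n^{2\beta+d}}{16\kappa m}=\frac{c^2(\log n)^2}{16\kappa m}.$$

So (4.2) yields (2.2). As $\alpha\beta\le1$ and $\log n\ge1$, the threshold in (2.3) is strictly larger than the one in (2.2). The right-hand side of (2.2) is $\mathrm{o}(1/n^p)$ for every $p>0$, and (2.3) follows. ■

## A Appendix: on modes at the boundary of the support

The standing assumption of [1, Section 2] is that $f$ is continuous on a ball about $\theta$. The introduction of [1] speaks instead of a neighborhood relative to the support, which would allow $\theta$ to lie on its boundary. The proofs above cover this reading too.

For Theorem 2.2 nothing changes. Its proof does not use continuity, and (4.1) is trivial where $f$ vanishes, so the bias need only be bounded on the support.

For Theorem 2.1, if $\theta$ lies in the support of the law of $X$ and $f$ is continuous at $\theta$ relative to that support, then $\mathbf{P}\big(X\in A(\varepsilon)\big)>0$ for all $\varepsilon>0$. This property is enough.

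**Proposition A.1** *Theorem 2.1 remains true if continuity at $\theta$ is replaced by the condition that $\mathbf{P}\big(X\in A(\varepsilon)\big)>0$ for all $\varepsilon>0$.*

**Proof of Proposition A.1** Fix $0<\varepsilon\le m/4$. In the proof of Proposition 4.1, assumption (4.1) served only to show that $\mathbf{P}(X\in G)\ge q$. Now $f-g>\varepsilon$ on $A(2\varepsilon)\setminus G$, so

$$\mathbf{P}(X\in G)\ge\mathbf{P}\big(X\in A(2\varepsilon)\big)-\frac m\varepsilon\int|f-g|.$$

The integral is at most $\sup_{\|u\|\le ah_n}\int|f(x)-f(x-u)|\,\mathrm{d}x$, which tends to $0$ by continuity of translations in $L^1$. Since $q\to0$, we have $\mathbf{P}(X\in G)\ge q$ for all large $n$. Thus (4.2) holds for all large $n$, and the Borel–Cantelli argument of Section 4.2 applies. ■
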